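# A sharp limit on collective performance with strategic information sharing and bounded rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

A group of $N$ individuals who pool their samples can reduce their estimation error by a factor $N$. We determine how much of this gain the best network retains when sharing is costly, strategies spread by Death-Birth imitation, and the reward for accuracy is bounded. We take equal sample sizes, fix any positive selection strength, and optimize over all connected networks as $N\to\infty$ and the exploration rate $\mu\to0$. Suppose that a second sharing neighbor raises the reward by more than four times the cost of a link, and let $L=\log(1/\mu)$. When $L=o(\sqrt{N\log N})$, the largest attainable factor is asymptotic to $\max\{\mu N,\,L/(3\log L)\}$, independently of the reward, the cost and the selection strength. For rarer exploration, including the rare-exploration limit, it is of order $\sqrt{N/\log N}$. In particular, if $\mu=N^{-a}$ with fixed $a\ge1$, no network gains even a factor of order $\log N$. These limits are attained either by the complete graph or by networks in which small panels of hubs inform large audiences.

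## Introduction

The accuracy of a group depends on who learns from whom. When information flows freely, suitable networks make the error vanish as the group grows [1]. When information is costly to provide, individuals are tempted to use that of others without contributing, and this can limit how well informed anyone becomes [2]. How far network structure can overcome this limit is a basic question about collective intelligence.

Evolutionary graph theory suggests a conflict. Under weak selection, cooperation is usually favored on sparse networks [3,4], where each individual learns little. Wang, Civilini, Sheng, Chen, Wang and Latora [5] recently formalized this conflict in a game of collective estimation. Assuming weak selection, vanishing exploration and a reward inversely proportional to the error, they derived an optimal degree for random regular graphs and observed a similar trade-off in other families. Their analysis does not show whether the trade-off binds on every network. Their reward also grows without bound as the error falls, whereas the prize in a real estimation task is finite.

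Results beyond weak selection do not settle the matter. Svoboda and Chatterjee constructed networks that strongly promote cooperation in pairwise games [6,7], so the behavior of standard families is not a safe guide to the optimum. Tkadlec et al. bounded Death-Birth fixation probabilities on all graphs, for mutants of constant fitness [8]. Foster, Knight and Krapohl showed, for a class of imitation processes, that the stationary fraction of cooperators is at most one half if every defector out-earns every cooperator [9]. That hypothesis excludes network reciprocity, and a fraction of one half could still supply everyone with order $N$ samples.

Here we solve the optimization problem asymptotically for bounded rewards that are large enough relative to the cost. We treat all connected networks, any fixed positive selection strength, and every rate at which exploration can vanish. The trade-off turns out to be unavoidable, and its severity is set by the exploration rate.

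## Results

### Model of collective estimation

We use the model of [5] with uniform sampling. Individuals occupy the nodes of a connected simple graph $\mathbf G$, and node $i$ has degree $d_i$. Each draws $s$ balls from a box with color distribution $(p_\alpha)$. A sharer ($x_i=1$) sends its samples to all its neighbors at cost $c>0$ per neighbor. A withholder ($x_i=0$) sends nothing. An individual with $y_i$ sharing neighbors has mean squared error

$$E_i=\frac{E_0}{1+y_i},\qquad E_0=\frac{1-\sum_\alpha p_\alpha^2}{s}>0,$$

and receives a reward $f(E_i)$, where $f$ is nonincreasing. Put $g(y)=f(E_0/(1+y))-f(E_0)$. After an irrelevant common factor is removed, the fitness of $i$ is

$$F_i=\exp\{\theta\,(g(y_i)-c\,d_ix_i)\},$$

where $\theta>0$ is the selection strength.

In each round a uniformly chosen individual updates. With probability $\mu$ it explores, switching to the other strategy. Otherwise it copies a neighbor chosen with probability proportional to fitness.

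Collective performance is measured by the stationary mean of the average individual error $E_{\mathbf G}=N^{-1}\sum_iE_i$. We express it as an *effective group size*,

$$K(\mathbf G,\mu)=\frac{E_0}{\mathbb E[E_{\mathbf G}]},\qquad K^*(N,\mu)=\max_{\mathbf G}K(\mathbf G,\mu),$$

where the maximum is over all connected graphs with $N$ nodes. Isolated individuals have $K=1$, and perfect pooling gives $K=N$. We define $K(\mathbf G,0)$ as the limit for $\mu\to0$ on a fixed graph. This limit is determined by fixation probabilities [10] and is the case studied in [5].

### The limit of collective performance

We consider two conditions on the reward.

- **(C1)** The function $g$ is bounded.
- **(C2)** It satisfies $g(2)-g(1)>4c$.

Both hold for the reward of [5] with a cap, $f(E)=\min\{R/E,R_{\max}\}$, when $R>4cE_0$ and $R_{\max}\ge3R/E_0$. They also hold for the quadratic score $f(E)=-RE$ when $RE_0>24c$.

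**Theorem.** *Fix $\theta,c>0$ and a reward satisfying (C1) and (C2). Let $N\to\infty$ and $\mu=\mu_N\to0$, and put $L=\log(1/\mu)$.*

*(a) If $L=o(\sqrt{N\log N})$, then*

$$K^*(N,\mu)=(1+o(1))\max\Big\{\mu N,\ \frac{L}{3\log L}\Big\}.\tag{1}$$

*(b) If $\liminf L/\sqrt{N\log N}>0$, in particular if $\mu=0$, then*

$$K^*(N,\mu)=\Theta\Big(\sqrt{N/\log N}\Big).\tag{2}$$

*The upper bounds in (a) and (b) require neither (C1) nor (C2), but only $\limsup_{y\to\infty}g(y)/y<c$.*

The upper bounds therefore also cover the logarithmic score and every reward $R/E^\beta$ with $0<\beta<1$.

For $\mu=N^{-a}$ with fixed $a>0$, Eq. (1) becomes

$$K^*\sim N^{1-a}\quad(a<1),\qquad K^*\sim\frac{a\log N}{3\log\log N}\quad(a\ge1).$$

Together with Eq. (2), this shows that the best attainable performance first falls and then partly recovers as exploration becomes rarer.

### Identifying the optimal network

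When $\mu N$ is the larger term in Eq. (1), the complete graph is asymptotically optimal. To leading order, no network then improves on listening to everyone who happens to have explored.

In the other cases we use *modules* with four parts:

1. a path $v_0,v_1,\dots,v_\ell$;
2. a binary tree rooted at $v_0$, with $D$ leaves, $2D-1$ nodes and depth $\lceil\log_2D\rceil$;
3. $D$ *hubs*, each attached to its own leaf;
4. $M$ *listeners*, each adjacent to all the hubs.

The end nodes $v_\ell$ of the different modules are joined in a path. Within a module, the long path sustains a cluster of sharers, as on a cycle [11]. The tree carries that strategy to the hubs, which inform the listeners.

The following heuristic explains the constant $3$. For the error to be near $E_0/D$, the poorly informed path and tree nodes must be a fraction $o(1/D)$ of the module, so $M$ must exceed $D^2$. One exploration can destroy sharing among the hubs. To restore it, every hub must copy its leaf rather than a listener, which has probability about $M^{-D}$. The hubs must then wait until all listeners have updated, which has probability about $(D/M)^D$. Recovery thus has rate about $D^{-3D}$, and it outpaces exploration when $3D\log D<L$.

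For very small $\mu$, population size becomes the constraint. The path needs length of order $D\log D$ to stay intact during recovery, and $M\le N$ then limits $D$ to order $\sqrt{N/\log N}$.

Supplementary Sections 1 and 2 prove that no network does better. Supplementary Section 3 proves that these networks attain the bounds.

## Discussion

With bounded rewards, the trade-off proposed in [5] holds on every network. A larger fixed prize, a smaller fixed cost or a different fixed selection strength leaves Eq. (1) unchanged. In the middle regime our optimal networks give almost everyone the intermediate degree $L/(3\log L)$. They resemble the core-periphery networks found in games of information acquisition [12], although the mechanism here is recovery from errors.

The theorem does not cover the uncapped reward $R/E$ with $R\ge cE_0$, unequal sample allocations, or selection strengths that vanish with $N$. We do not determine the constant in Eq. (2), and we do not claim that (C2) is necessary. The term $L/(3\log L)$ grows very slowly, so it describes how performance scales and is not a numerical prediction for small groups.

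## Methods

### Notation and basic estimates

We write $C$ for positive constants that depend only on $\theta,c,g$ and may change between occurrences. Numbered constants are fixed. Until Supplementary Section 3, we assume only that $\limsup g(y)/y<c$.

Unless rounds are mentioned, each node updates at rate one in continuous time. This leaves the stationary law $\pi$ unchanged. We denote the generator by $\mathcal L$. We take $\mu>0$ throughout. The estimates for part (b) are uniform as $\mu\to0$, so they extend to $\mu=0$.

A withholder has fitness at least $1$. A sharer $l$ has fitness at most $a_l=e^{\theta(g(d_l)-cd_l)}\le Ce^{-d_l/C}$. Define

$$\lambda_j=\sum_{l\sim j}a_l,\qquad \Lambda=\sum_l\frac1{1+d_l}.$$

Since $y_l\le d_l\le N-1$, and $a_l$ decays exponentially in $d_l$,

$$1\le\Lambda\le N/K,\qquad \sum_j\lambda_j\le\sum_ld_l^2a_l\le C\Lambda.\tag{3}$$

If $j$ has at least $w$ withholding neighbors, its probability $P_j$ of choosing a sharer when it imitates satisfies

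$$P_j\le\frac{\lambda_j}{\lambda_j+w}.\tag{4}$$

### A dual chain

We use a one-sided version of Harris's duality for additive processes [13]. Given a set $B_j$ of neighbors of $j$, define a random set $O_j\subseteq B_j$ as follows. With probability $\mu$ it is empty. Otherwise, give each member of $B_j$ an exponential clock of rate $1$ and give $j$ one of rate $\lambda_j$, all independent. Then $O_j$ consists of the members whose clocks ring before that of $j$. For $F\subseteq B_j$ and $1\le r\le|B_j|$,

$$\Pr(O_j\cap F=\emptyset)=\mu+\frac{(1-\mu)\lambda_j}{\lambda_j+|F|},\qquad \Pr(|O_j|<r)\le\mu+\frac{r\lambda_j}{|B_j|-r+1}.\tag{5}$$

Let $\chi_A=\prod_{j\in A}x_j$ and $\psi(A)=\mathbb E_\pi\chi_A$. Apply Eq. (4), and Eq. (5) with $F$ the set of withholders in $B_j$. This gives

$$\begin{aligned}\mathcal L\chi_A&=\sum_{j\in A}\chi_{A\setminus j}\,[\mu(1-x_j)+(1-\mu)P_j-x_j]\\&\le\sum_{j\in A}\mathbb E\,\chi_{(A\setminus j)\cup O_j}-(1+\mu)|A|\chi_A,\end{aligned}\tag{6}$$

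where the expectation is over $O_j$.

Suppose that $B_j\subseteq U$ for all $j$ in a node set $U$. The *dual chain* on subsets of $U$ selects a uniform $j\in A$ and replaces $A$ by $(A\setminus j)\cup O_j$, using a fresh copy of $O_j$. It dies on reaching $\emptyset$. Each step lowers $|A|$ by at most one.

Call a node set $Y$ *$(r,\xi)$-silent* if $\psi(A)\le\xi$ for all $A\subseteq Y$ with $|A|\ge r$.

**Lemma 1.** *(i) Let $Y\subseteq U$, and call a dual step a renewal if $|O_j\cap Y|\ge r$. Suppose that, from every $A$ with $|A\cap Y|\ge r$, the chain dies before its next renewal with probability at most $p$. Then $Y$ is $(r,2p/\mu)$-silent.*

*(ii) If $Y$ is $(r,\xi)$-silent and a node $j$ has $m$ neighbors in $Y$, then*

$$m\,\psi(\{j\})\le(\mu+\xi)m+2r(1+\lambda_j).\tag{7}$$

*Proof.* Averaging Eq. (6) under $\pi$ gives $\psi(A)\le(1+\mu)^{-1}\mathbb E\psi(A')$, where $A'$ is the next dual state. Iterating gives $\psi(A)\le\mathbb E(1+\mu)^{-T}$, where $T$ is the number of steps until death. Decompose according to the step $t$ of the last renewal, with $t=0$ if there is none. The expectation is at most $\sum_{t\ge0}(1+\mu)^{-t}p\le2p/\mu$, which proves (i).

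Part (ii) is immediate if $m<2r$. Otherwise let $B_j$ be the set of neighbors of $j$ in $Y$. Eqs. (5) and (6) give $\psi(\{j\})\le\mathbb E\psi(O_j)\le\mu+2r\lambda_j/m+\xi$. ∎

# Supplementary Information

Section 1 proves the upper bound in part (a), Section 2 the upper bound in part (b), and Section 3 both lower bounds. Parameters such as $D$ and $M$ are chosen separately in each section.

## 1. Upper bound in terms of the exploration rate

Fix $\eta\in(0,1)$ and put $D=\lceil(1+\eta)L/(3\log L)\rceil$, so that $3D\log D=(1+\eta+o(1))L$. We show that $K\le(1+o(1))\max\{\mu N,D\}$ uniformly over graphs. We may assume $K\ge D$, and hence $\Lambda\le N/D$. Set

$$\tau=e^{-\log^3D},\quad h=\Big\lceil\frac D{\log D}\Big\rceil,\quad M=\frac{D^2}{\log^7D},\quad Z=\Big\lceil\frac{D^2}{\log^8D}\Big\rceil,\quad\delta=\mu+3D\tau.$$

For large $D$ we have $\delta^h\le e^{-\frac12D\log^2D}$.

Let $X=\{j:\lambda_j>\tau\}$, and let $Q$ be its complement. The exponential decay of $a_l$ gives

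$$|X|\le\sum_ld_l\min\{1,a_l/\tau\}\le C\Lambda\log^2(1/\tau).$$

With Eq. (3), this yields

$$\sum_{j\in X}(1+\lambda_j)\le\frac{CN\log^6D}{D}.\tag{8}$$

In particular $|Q|=(1-o(1))N$. We now bound $\sum_{i\in Q}\mathbb Ey_i$, the expected number of transmissions into $Q$.

### 1.1 The dense part of $Q$

In the graph induced on $Q$, repeatedly delete a node with fewer than $h$ remaining neighbors. Let $Y$ be the set that remains, and put $Q'=Q\setminus Y$.

Run the dual chain on $Y$, with each $B_i$ consisting of $h$ neighbors in $Y$, and take $r=h$ in Lemma 1. By Eq. (5), a step fails to be a renewal with probability at most $\delta$. Death from a set of size at least $h$ takes at least $h$ steps. We may therefore take $p=\delta^h$, and $Y$ is $(h,\mu^2)$-silent.

Summing Eq. (7) over all nodes $j$ gives

$$\sum_{i\in Y}\mathbb Ey_i\le(\mu+\mu^2)N|Y|+o(DN).\tag{9}$$

At most $hN$ edges were deleted, so transmissions from $Q$ into $Q'$ contribute at most $2hN=o(DN)$.

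### 1.2 Hubs and listeners

For $k\in\{D,3D\}$, consider the bipartite graph of edges between $Q'$ and $X$. Repeatedly delete a node of $Q'$ with fewer than $k$ remaining neighbors, or a node $j\in X$ with fewer than $M(1+\lambda_j)$ remaining neighbors. Let $Q_k$ and $X_k$ be the sets that remain. By Eq. (8), the number of deleted edges is at most

$$k|Q'|+o(DN).\tag{10}$$

**Lemma 2.** *The set $Q_k$ is $(Z,\xi_k)$-silent, with $\xi_k=\mu^{-1}e^{-(3-o(1))k\log D}$.*

*Proof.* Call the nodes of $Q_k$ listeners and those of $X_k$ hubs, and run the dual chain on their union. For a listener $i$, let $B_i$ consist of $k$ adjacent hubs. For a hub $j$, let $B_j$ consist of all adjacent listeners.

Say that a listener step *fails* if $O_i\ne B_i$. This has probability at most $\delta$. A hub step is a renewal if $|O_j|\ge Z$, which has probability at least $1-\mu-2Z/M$. Put $\varepsilon=\delta+\mu+2Z/M=o(1)$. Start with at least $Z$ listeners, and stop at death or at the first renewal.

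*Removing the listeners.* For $q\le Z$, let $\sigma_q$ be the first step at which a listener is selected while exactly $q$ listeners are present. Death requires $\sigma_Z,\sigma_{Z-1},\dots,\sigma_1$ to occur in this order.

If step $\sigma_q$ does not fail, it leaves at least $k$ hubs and $q-1$ listeners. Given the history up to the selection at $\sigma_q$, the next step is therefore a renewal with probability at least $(1-\varepsilon)k/(k+q)$. The probability of reaching $\sigma_h$ without a renewal is at most

$$\prod_{q=h+1}^Z\Big(1-\frac{(1-\varepsilon)k}{k+q}\Big)\le e^{-(1-o(1))k\log D},\tag{11}$$

because $Z/k=D^{1-o(1)}$.

*Removing the hubs.* Condition on the history up to the selection at $\sigma_h$. The expected number of further hub steps is at most $2$, and each one that is not a renewal adds fewer than $Z$ listeners. Hence the expected number of listener steps from $\sigma_h$ onward is at most $h+2Z\le3Z$.

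Death requires at least $h$ such steps. Consider the last $h$ of them. A union bound over the first of these shows that they all fail with probability at most $3Z\delta^h$.

Otherwise, one of them leaves at least $k$ hubs and is followed by fewer than $h$ listener steps. At least $k$ hub steps then follow. During them fewer than $h$ listeners are present, and fewer than $h$ of them add a new listener. With fewer than $h$ listeners present, Eq. (5) shows that a hub step adds no new listener with probability at most

$$\mu+\frac{\lambda_j}{|B_j|-h}\le\frac3M.$$

Take a union bound over the listener step and over $k-h$ of the next $k$ hub steps. The conditional probability of death before renewal is at most

$$3Z\big[\delta^h+2^k(3/M)^{k-h}\big]\le e^{-(2-o(1))k\log D}.\tag{12}$$

Multiply Eqs. (11) and (12), and apply Lemma 1(i). ∎

### 1.3 The average individual error

The choice of $D$ gives $\xi_D=o(1)$ and, for large $D$, $\xi_{3D}\le\mu^2$. Divide the edges between $X$ and $Q'$ into three classes.

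- Edges deleted for $k=D$ carry at most $D|Q'|+o(DN)$ transmissions into $Q'$, by Eq. (10).
- Edges retained for $k=D$ but deleted for $k=3D$ number $O(DN)$. By Eq. (7), each $j\in X_D$ shares with probability at most $\mu+\xi_D+2Z/M=o(1)$. These edges contribute $o(DN)$.
- The other edges are retained for $k=3D$. By Eqs. (7) and (8), they contribute at most $\sum_{j\in X}[(\mu+\mu^2)N+2Z(1+\lambda_j)]=o(\mu N^2+DN)$.

Adding the contributions from Section 1.1 and using $|Y|+|Q'|\le N$, we obtain

$$\sum_{i\in Q}\mathbb Ey_i\le(1+o(1))N\max\{\mu N,D\}.$$

Jensen's inequality now gives

$$\frac1K\ge\frac1N\sum_{i\in Q}\mathbb E\frac1{1+y_i}\ge\frac{|Q|^2}{N\big(|Q|+\sum_{i\in Q}\mathbb Ey_i\big)}\ge\frac{1-o(1)}{\max\{\mu N,D\}}.$$

Since $\eta$ is arbitrary, the upper bound in (a) follows.

## 2. Upper bound in terms of the population size

Write $\mathbf 0$ and $\mathbf 1$ for the non-sharing and full-sharing states. Let $\rho_S$ be the probability of reaching $\mathbf 1$ before $\mathbf 0$ from one uniformly placed sharer, with exploration active. Define $\rho_W$ symmetrically. Both states are left at rate $\mu N$, and passages between them alternate, so

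$$\pi(\mathbf 0)\rho_S=\pi(\mathbf 1)\rho_W.\tag{13}$$

### 2.1 Estimate of $\rho_W$

**Lemma 3.** *Let $\mu\le N^{-3}$. From any state other than $\mathbf 1$, the process reaches $\mathbf 0$ within time $N^2$, without visiting $\mathbf 1$, with probability at least $e^{-C_1\Lambda}$.*

*Proof.* Choose a withholder $\omega$ and a neighbor $\omega'$. Put $b_{\omega'}=1$. For every other node $v$, let $b_v$ be the smallest degree among $v$ and its neighbors.

Let $t_v$ be the least total $b$-weight of a path from $\omega$ to $v$, not counting $\omega$, and put $o_v=\min_{l\sim v}t_l$. Then $t_\omega=0$, $o_\omega=1$, and $t_v=o_v+b_v\le N^2$ for $v\ne\omega$. For adjacent $l,v$,

$$t_l-o_v\le b_l+b_v\le2d_l.\tag{14}$$

Give every update an independent uniform mark in $[0,1]$. Let the outcome be sharing exactly when the mark is below the current probability of that outcome. Put $\lambda_v(t)=\sum_{l\sim v,\ t_l\ge t}a_l$. Call an update of $v$ at time $t$ *good* if its mark is at least

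$$\mu+(1-\mu)\frac{\lambda_v(t)}{1+\lambda_v(t)},$$

and *bad* otherwise. Good and bad updates form independent Poisson processes. The good rate is at least $1/(2+2\lambda_v)$, and the bad rate is at most $\mu+\lambda_v(t)$.

Require the following independent events:

- $\omega$ does not update in $[0,1]$;
- each $v\ne\omega$ has a good update in $(o_v,t_v]$;
- no node $v$ has a bad update in $(o_v,N^2]$.

Then each $v$ withholds throughout $[t_v,N^2]$, by induction over the updates. Indeed, when $v$ updates at a time $t>o_v$, it has a withholding neighbor, and all its sharing neighbors $l$ have $t_l\ge t$. A good update therefore results in withholding.

Concavity gives $1-e^{-b/(2+2\lambda)}\ge(1-e^{-b/2})/(1+\lambda)$. With Eq. (14), the negative logarithm of the probability of the required events is at most

$$1+\sum_v\big(\lambda_v+Ce^{-b_v/2}\big)+\mu N^3+2\sum_ld_l^2a_l.$$

Finally, $\sum_ve^{-b_v/2}\le1+\sum_l(1+d_l)e^{-d_l/2}\le C\Lambda$, and Eq. (3) bounds the other terms. ∎

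It follows that the mean time to reach $\{\mathbf 0,\mathbf 1\}$ from any state is at most $N^2e^{C_1\Lambda}$. Hence

$$\rho_W\ge e^{-C_1\Lambda},\qquad 1-\pi(\mathbf 0)-\pi(\mathbf 1)\le\mu N^3e^{C_1\Lambda}.\tag{15}$$

### 2.2 Estimate of $\rho_S$

Under the hypothesis of (b), suppose that $K\ge D=C_2\sqrt{N/\log N}$, where $C_2$ will be chosen large. Then $\Lambda\le N/D=\sqrt{N\log N}/C_2$. By the inequality between arithmetic and harmonic means, the graph has at least $N(D-1)/2$ edges.

Put $k=\lfloor\kappa D\rfloor$, and repeatedly delete a node $j$ with fewer than $2k+k^2\lambda_j$ remaining neighbors. By Eq. (3), this removes at most $(2\kappa+C\kappa^2)DN$ edges. For a small constant $\kappa$ independent of $C_2$, a nonempty set $U$ remains, and $|U|>2k$. Let $B_j$ consist of all neighbors of $j$ in $U$. Then Eq. (5) gives $\Pr(|O_j|<k)\le2/k$.

One round has transition operator $I+\mathcal L/N$. Start the dual chain from $U$, and let it step with probability $|A|/N$ per round. By Eq. (6) and induction on $t$, the probability that all of $U$ shares after $t$ rounds is at most the probability that the dual set then consists of initial sharers.

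With one initial sharer, the dual set must have size at most one. Its last $k-1$ steps must then all have had $|O_j|<k$, which has probability at most $t(2/k)^{k-1}$.

The mean number of rounds needed to reach $\{\mathbf 0,\mathbf 1\}$ is at most $N^3e^{C_1\Lambda}$. Put $t_*=N\lceil2N^3e^{C_1\Lambda}\rceil$. Applying Markov's inequality on $N$ successive intervals gives

$$\rho_S\le2^{-N}+t_*^2(2/k)^{k-1}.$$

Here $k\log k\sim\frac12\kappa C_2\sqrt{N\log N}$. For large $C_2$, Eq. (15) shows that both $\rho_S/\rho_W$ and the stationary probability of mixed states tend to zero. Eq. (13) then gives $\pi(\mathbf 0)\to1$, so $K\to1$. This contradicts $K\ge D$ and proves the upper bound in (b).

## 3. Networks attaining the bounds

### 3.1 The complete graph

Every withholder switches at rate at least $\mu$, and every sharer at rate at most $1$. By coupling with independent two-state chains, $\pi$ dominates independent sharing with probability $p=\mu/(1+\mu)$. A binomial variable $y$ with parameters $N-1$ and $p$ satisfies $\mathbb E[1/(1+y)]\le1/(Np)$. The complete graph therefore has $K\ge\mu N/(1+\mu)$.

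### 3.2 Recovery of a module

From now on assume (C1) and (C2). Put

$$p_0=\frac1{1+e^{2\theta c}},\qquad q_0=\frac1{1+e^{\theta(g(2)-g(1)-2c)}}.$$

By (C2), $q_0<p_0$. Fix $z>1$ such that $zq_0<p_0$ and $z(1-p_0)<1$. For fixed $\eta\in(0,1)$ and a parameter $\bar L\to\infty$, set

$$D=\Big\lfloor\frac{(1-\eta)\bar L}{3\log\bar L}\Big\rfloor,\quad \ell=8\Big\lceil\frac{5\bar L}{\log z}\Big\rceil,\quad\Delta=\ell^2,\quad T_0=e^{3\bar L/2},\quad T_1=e^{(1-\eta/2)\bar L}.$$

Consider a module with these values of $D$ and $\ell$, and with $n=D^{2+o(1)}$ nodes. It has $M=n-\ell-3D+1=D^{2+o(1)}$ listeners. Call it *charged* if $v_i$ shares for all $\ell/8\le i\le7\ell/8$.

**Lemma 4.** *Suppress exploration inside the module. Let $m\in\{\ell/4,\ell/2,3\ell/4\}$ and $2\le r\le\ell/8$. Start from any population state in which $v_{m-r},\dots,v_{m+r}$ share. For large $\bar L$, the following hold together with probability at least $1-2z^{-r}-e^{-3\bar L}$:*

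*(i) $v_m$ shares throughout $[0,T_0]$, and the module is charged throughout $[\Delta,T_0]$;*

*(ii) the whole module shares at some time in $[\Delta,T_1]$;*

*(iii) all its hubs share throughout $[T_1,T_0]$.*

*Proof.* Let $[\gamma_t,\ell-\gamma'_t]$ be the maximal interval of sharing indices within $[2,\ell-2]$ that contains $m$. Let $\zeta$ be the first time that one of $v_{m-1},v_m,v_{m+1}$ withholds. Before $\zeta$, the interval can lose only an endpoint, because a node with only sharing neighbors cannot become a withholder.

If $\gamma\ge3$, then $v_{\gamma-1}$ withholds, and there are two cases.

- Suppose $v_{\gamma-2}$ withholds. Its payoff is at most $g(1)$. The nodes $v_{\gamma-1},v_\gamma,v_{\gamma+1}$ have payoffs $g(1)$, $g(1)-2c$ and $g(2)-2c$. So $\gamma$ decreases at rate at least $p_0$, and increases by one at rate $q_0$.
- Suppose $v_{\gamma-2}$ shares. Then $\gamma$ decreases at rate $1$, and increases by one at rate $1-p_0$.

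At $\gamma=2$, the rate of increase is at most one. By the choice of $z$, there is a constant $\kappa>0$ such that $\mathcal Lz^\gamma\le-\kappa z^\gamma+C$ before $\zeta$, whatever happens elsewhere. Dynkin's formula and optional stopping give

$$\mathbb E\big[z^{\gamma_{t+\Delta}};\,t+\Delta<\zeta\ \big|\ \text{history up to }t\big]\le z^\ell e^{-\kappa\Delta}+C/\kappa=O(1),\tag{16}$$

$$\Pr\big(t<\zeta,\ \gamma\ge w\text{ at some time in }[t,T_0\wedge\zeta]\big)\le z^{-w}\big(\mathbb E[z^{\gamma_t};\,t<\zeta]+CT_0\big).\tag{17}$$

The same bounds hold for $\gamma'$. Apply Eq. (17) at $t=0$, with $w=m$ for $\gamma$ and $w=\ell-m$ for $\gamma'$. Apply it again at $t=\Delta$ with $w=\ell/8$. Outside an event of probability $2z^{-r}+Ce^{-7\bar L/2}$, we obtain $\zeta>T_0$ and statement (i).

For (ii), divide $[\Delta,T_1]$ into intervals of length $2\Delta$. By Eq. (16), there is a constant $r_0$ with the following property. Given the history at the start of an interval, with probability at least $1/2$ either $\zeta$ has occurred by its midpoint, or $v_{r_0},\dots,v_{\ell-r_0}$ all share at the midpoint.

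In the latter case, measure time from the midpoint and put $H=r_0+\lceil\log_2D\rceil$. Require the following three stages, during which $v_{r_0}$ and $v_{\ell-r_0}$ do not update.

1. Each path or tree node at distance $q\ge1$ from $\{v_{r_0},\dots,v_{\ell-r_0}\}$ updates exactly once in $(q-1,q]$ and copies its neighbor nearer to that set. It then does not update until time $H+1$. These $O(D)$ nodes have degree at most three, so by (C1) each prescribed copy has probability bounded below. Their total waiting time is $O(D)$, because tree level $j$ has at most $2^j$ nodes. This stage has probability at least $e^{-O(D)}$.
2. In $(H,H+1]$, each hub updates exactly once and copies its leaf. By (C1), this has conditional probability at least $(CM)^{-D}$.
3. For a further time $\log(M/D)$, neither the hubs nor $v_\ell$ update, and every listener updates. This has probability $(D/M)^{D+1}(1-D/M)^M$. Every node of the module that updates in this stage has only sharing neighbors.

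The stages last $O(\log D)\le\Delta$, so the condition on $v_{r_0}$ and $v_{\ell-r_0}$ costs a factor $D^{-O(1)}$. At the end, the whole module shares. The overall probability is at least

$$p=e^{-(3+o(1))D\log D}\ge e^{-(1-\eta+o(1))\bar L}.$$

Hence the probability that $\zeta>T_0$ and (ii) fails is at most $(1-p/2)^{T_1/(3\Delta)}\le\exp(-e^{\eta\bar L/3})$.

Finally, $v_{\ell/8}$ separates the hubs, the listeners, the tree and the earlier path nodes from the rest of the network. Once all these nodes share, none can switch while $v_{\ell/8}$ shares. Thus (i) and (ii) imply (iii). ∎

By coupling, Lemma 4 applies to the original process from any stopping time until the next exploration in the module. Fix a constant $r_1\ge2$ with $2z^{-r_1}\le1/4$.

### 3.3 The range $L=O(\sqrt{N\log N})$

Take $\bar L=L$ and $n_0=\min\{N,\lceil D\ell\log L\rceil\}$. In this range $D\ell=\Theta(L^2/\log L)=O(N)$, so $n_0=\Omega(D\ell)$ and $n_0=D^{2+o(1)}$. Divide the population into modules with sizes between $n_0$ and $2n_0$, and join their end nodes in a path.

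Run the stationary process on $[0,T_0]$, and consider one module of size $n$. Its explorations form a Poisson process of rate $\mu n$.

From any state, at most one exploration at $v_{\ell/2}$, followed by $2r_1$ prescribed copies, creates the hypothesis of Lemma 4 with $r=r_1$. This happens in bounded time with probability at least $\mu/C$. The module is then charged after a further time $\Delta$ with probability at least $1/2$. So the first time $\sigma$ at which it is charged satisfies

$$\Pr(\sigma>T_0/2)\le\exp\{-\mu T_0/(C\Delta)\}=\exp\{-\mu^{-1/2+o(1)}\}.$$

Consider $\sigma$ and the later exploration times in the module up to $T_0$. These times are more than $\Delta$ apart, and none lies in $[T_0-T_1,T_0]$, except with a further probability

$$O\big(\mu n\Delta(1+\mu nT_0)+\mu nT_1\big)=\mu^{\eta/2-o(1)}.$$

At $\sigma$, and just after any exploration in a charged module, the hypothesis of Lemma 4 holds with $r=\ell/8$ and at least one of $m=\ell/4$ and $m=3\ell/4$. Each application fails with probability at most $2\mu^3$, and the expected number of applications is at most $1+\mu nT_0$.

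If no application fails, statement (i) shows inductively that the module is charged just before each of these explorations. Statement (iii), applied at the last of the times considered, shows that all hubs share at $T_0$.

Thus, under $\pi$, all hubs of a given module share with probability at least $1-\mu^{\eta/2-o(1)}$. Each listener then has error $E_0/(D+1)$. Since no error exceeds $E_0$,

$$\frac1K\le\frac1{D+1}+\frac{\ell+3D}{n_0}+\mu^{\eta/2-o(1)}.$$

If $L=o(\sqrt{N\log N})$, then $D\ell=o(n_0)$, and so $K\ge(1-o(1))D$. Since $\eta$ is arbitrary, this and Section 3.1 prove the lower bound in (a).

If $L=\Theta(\sqrt{N\log N})$, the same inequality gives $K=\Omega(D)=\Omega(\sqrt{N/\log N})$.

### 3.4 Rarer exploration

It remains to treat $L\ge C_3\sqrt{N\log N}$, for a constant $C_3$ that we may choose as large as needed. Take $\bar L=\sqrt{N\log N}$ and $\eta=1/2$, and use a single module with $n=N=D^{2+o(1)}$. Then

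$$\Lambda\le\ell+3D+N/D=O(\bar L).$$

For large $C_3$, Eq. (15) bounds the stationary probability of mixed states by $1/N$. The probability of any exploration within time $T_1$ is at most $\mu NT_1\le e^{-3\bar L}$.

A state with one withholder satisfies the hypothesis of Lemma 4 with $r=\ell/8$. Statements (i) and (ii) imply that $\mathbf 1$ is reached before $\mathbf 0$, so $\rho_W\le3e^{-3\bar L}$.

A single sharer appears at $v_{\ell/2}$ with probability $1/N$, and spreads to distance $r_1$ with probability bounded below. Lemma 4 then gives $\rho_S\ge1/(CN)$.

By Eq. (13), $\pi(\mathbf 0)\le\rho_W/\rho_S\le1/N$ for large $N$. Therefore

$$\frac1K\le\frac\Lambda N+\frac2N=O\Big(\sqrt{\frac{\log N}{N}}\Big).$$

This proves the lower bound in (b) and completes the proof of the Theorem. ∎
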